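\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\W}{\mathrm{W}}
\newcommand{\V}{\mathrm{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\h}{\mathfrak{h}}
\newcommand{\F}{\mathfrak{F}}
\newcommand{\Cv}{\mathsf{C}}
\newcommand{\uc}{\mathbf{u}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\lto}{\rightsquigarrow}

\title{Observed quantum particles on dense graphs at time $\sqrt N$:\\ a stochastic graphon limit at infinite temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

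\begin{document}
\maketitle

\begin{abstract}
We study $N$ continuously observed finite-dimensional quantum particles on a dense graph at times of order $\sqrt N$, with the one-particle terms scaled to act on this time scale. All but finitely many particles start maximally mixed, the measurement operator is normal, and the pair interaction has zero partial traces, so that the mean field vanishes. We assume either that the measurement dephases the interaction, in which case the graphon is arbitrary, or that the graphon is piecewise Lipschitz. For every sequence of simple graphs converging in cut norm, we prove that the records of finitely many typical particles, and their state given these records, converge to a limit determined by the graphon. Each limiting particle obeys a Belavkin equation in a random field. This field has a common part, governed by a nonlinear equation with white noise data, and a private, conditionally Gaussian part. We prove that the limit is well posed and continuous in cut norm. In general, propagation of chaos holds only conditionally, and Bernoulli edges and deterministic weights with the same graphon give different limits.
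\end{abstract}

\section{Introduction}

Graphons describe limits of dense graphs \cite{lovasz}. In particle systems they replace the single mean field by a field that depends on the position in the network \cite{bcw}. For quantum particles under continuous observation, the mean-field limit is due to Kolokoltsov \cite{kolo}. Chalal, Amini, Guo and Amini \cite{source} introduced its graphon version and established stability in cut norm. They proposed the same limit whether the graphon supplies deterministic weights or the probabilities of Bernoulli edges. Convergence has since been proved for block graphons \cite{gqfs}. For homogeneous interactions it is known for mixed states and inefficient detection \cite{guo}, and fluctuations are studied in \cite{kar}.

These works concern times of order one, when the graph acts at leading order through the mean field. That field may vanish. In the qubit example of \cite{source} it is zero on every state commuting with the measured observable. Started from such a state without feedback, the limit does not depend on the graph. Around the maximally mixed state, that is, at infinite temperature, a particle still feels a fluctuating field of size $N^{-1/2}$, whose effect becomes of order one at time $\sqrt N$. Does the graphon determine the dynamics on this scale, and do the particles remain independent?

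We answer both questions. We follow finitely many tagged particles, with arbitrary initial state and bounded feedback, and condition on their records. The other particles start maximally mixed and are measured, but their records are not read. The measurement operator is normal, the interaction has zero partial traces, and the one-particle terms act on the time scale $\sqrt N$. We assume either that the measurement dephases the interaction, as in the example of \cite{source}, or that the graphon $\W$ is piecewise Lipschitz. On every bounded interval of rescaled time we obtain the following.
\begin{itemize}
\item All sequences of simple graphs converging to $\W$ in cut norm have the same limit (Theorem~\ref{thm:conv}). No randomness or spectral condition is imposed on the graphs. The limit is well posed and continuous in cut norm (Theorems~\ref{thm:wp} and~\ref{thm:stab}).
\item The deterministic mean field is replaced by a common random field. Each particle also feels a private Gaussian field, whose covariance solves a closed equation with kernel $\W(1-\W)$ (Theorem~\ref{thm:cond}).
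\item Propagation of chaos fails, for suitable product initial states, whenever $\W\ne0$. Deterministic weights converging to $\W$ in $L^2$ produce no private field, so the two constructions of \cite{source} have different limits unless $\W$ is $\{0,1\}$-valued (Corollary~\ref{cor}).
\end{itemize}

The closest earlier works treat two extreme cases without observation. On the complete graph, Liu and M\"uller \cite{liu} described the infinite-temperature dynamics by a classical top with Gaussian initial data. For lattices of large coordination number, Gr\"a\ss er et al.\ \cite{dmft} gave a physical derivation of spin dynamic mean-field theory, in which the sites feel independent self-consistent Gaussian fields. Our limit couples the two mechanisms. In particular, the description of a typical dense graph by one collective spin, valid in equilibrium at the usual scaling \cite{tindall}, does not extend to this regime. A classical analogue of the common field is Flandoli's white noise limit of point vortices \cite{flandoli}.

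The proof expands observables in trees whose edges carry the centred weights. Trees become Gaussian variables, as they do for random graphs and matrices \cite{janson,jones} and, for one vertex, in the quantum central limit theorem \cite{gvv}. The main obstacle is that the interaction can have norm of order $n^{3/2}$ on $n$-particle observables (compare \cite{yin}). Norm estimates then neither sum the expansion in time nor prevent an observable from spreading over unboundedly many particles in finite time. Under dephasing we overcome this by a Fock space estimate that uses the dissipation, in the spirit of \cite{gp}. For piecewise Lipschitz graphons we prove pathwise uniqueness by a Cauchy--Kovalevskaya iteration and combine it with the superposition principle \cite{trevisan}.

Section~\ref{sec:graphon} collects the tools on graphons, and Section~\ref{sec:particles} describes the particles. Section~\ref{sec:main} contains the limit system, the theorems and their proofs. Two examples are worked out in Section~\ref{sec:ex}, and Section~\ref{sec:conc} lists what remains open.

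\subsection{Notations}
Fix $T>0$, and put $I=[0,1]$ and $[n]=\{1,\dots,n\}$. On any matrix algebra, $\tau$ is the normalized trace, $\|X\|_p=\tau(|X|^p)^{1/p}$, and $\|X\|_{\tr}=\tr|X|$. Let $\g$ be the real space of traceless Hermitian $d\times d$ matrices, with $\langle X,Y\rangle=\tau(XY)$. A particle index on an operator shows the tensor factor on which it acts. A bar denotes averaging over the cells of the grid of mesh $1/N$. Constants $C$ never depend on $N$, and $N$ may run through any unbounded set of integers.

\section{Generalities about graphons and forests}\label{sec:graphon}

A kernel is a bounded Borel function on $I^2$, and a graphon is a symmetric kernel with values in $[0,1]$. The cut norm is $\|K\|_\square=\sup_{J,J'\subset I}|\int_{J\times J'}K|$. A weighted graph is a real symmetric matrix $(\xi^N_{pq})$ with zero diagonal. We identify it with the kernel $\xi^N(x,y)=\xi^N_{\lceil Nx\rceil,\lceil Ny\rceil}$.

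\begin{definition}[Convergence of graphs]
Let $\W$ and $\V\ge0$ be symmetric kernels. Graphs with uniformly bounded weights converge to $(\W,\V)$ if, with pointwise squares,
\begin{equation}\label{eq:cut}
\|\xi^N-\W\|_\square+\|(\xi^N)^2-\W^2-\V\|_\square\to0 .
\end{equation}
\end{definition}

For simple graphs $(\xi^N)^2=\xi^N$, so cut convergence to $\W$ gives \eqref{eq:cut} with $\V=\W(1-\W)$. If $\xi^N\to\W$ in $L^2$, it holds with $\V=0$. Every pair $(\W,\V)$ occurs. Indeed, with independent uniform signs $\varepsilon_{pq}$, $p<q$, the weights
\begin{equation}\label{eq:signs}
\xi^N_{pq}=\overline\W_{pq}+\varepsilon_{pq}\overline\V_{pq}^{\,1/2}
\end{equation}
satisfy \eqref{eq:cut} almost surely, by Hoeffding's inequality and a union bound.

Put $\zeta^N=\xi^N-\W$. Multiplication by a fixed kernel preserves cut convergence of bounded sequences, since the kernel can be approximated in $L^1$ by step functions. Hence \eqref{eq:cut} gives $\zeta^N\to0$ and $(\zeta^N)^2\to\V$ in cut norm. We need a rooted form of the counting lemma \cite{lovasz}.

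\begin{lemma}\label{lem:count}
Consider variables $x\in I^n$ and $y\in I^m$. To each pair $e$ of distinct variables containing at least one $y_l$, attach uniformly bounded kernels $K^N_e\to K_e$ in cut norm. To each $y_l$, attach uniformly bounded functions $\kappa^N_l\to\kappa_l$ weakly in $L^2(I)$. Then, for every bounded Borel $g$,
\[
\int g(x,y)\prod_eK^N_e\prod_l\kappa^N_l(y_l)\,\dd y\to\int g(x,y)\prod_eK_e\prod_l\kappa_l(y_l)\,\dd y\quad\text{in }L^2(I^n).
\]
\end{lemma}

\begin{proof}
By density and linearity, assume that $g$ is a product of bounded functions of one variable. Expand the squared norm of the difference, using two copies of $y$. In each resulting integral, a pair of variables carries at most one kernel. Replace the $K^N_e$ by the $K_e$ one at a time. When the variables outside $e$ are frozen, the other factors split into bounded functions of the two variables of $e$, so the error is $O(\|K^N_e-K_e\|_\square)$. Finally, tensor products of the $\kappa^N_l$ converge weakly. All the integrals therefore have the same limit.
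\end{proof}

\begin{definition}[Typical vertices]
Distinct vertices $p_1,\dots,p_k$, depending on $N$, are typical with labels $u\in I^k$ if the functions $\zeta^N_i(y)=\xi^N_{p_i,\lceil Ny\rceil}-\W(u_i,y)$ satisfy
\[
\zeta^N_i\to0,\qquad \zeta^N_i\zeta^N_j\to\delta_{ij}\V(u_i,\cdot)\qquad\text{weakly in }L^2(I).
\]
\end{definition}

\begin{remark}\label{rem:typ}
Under \eqref{eq:cut}, every subsequence has a further subsequence along which $p_i=\lceil Nu_i\rceil$ are typical with labels $u$, for almost every $u$. To see this, apply Lemma~\ref{lem:count} with $x=u$, $m=1$ and a countable dense family of functions $g(y)$.
\end{remark}

\begin{definition}[Forests]
Fix $k\ge0$ and $u\in I^k$. A forest of size $n\ge0$ is an acyclic graph $F$ on $[n]$ with at most one marked vertex in each component. A mark has a colour $i\in[k]$. A tree is a nonempty connected forest. An unmarked vertex is a \emph{leaf} if its degree is one, and is \emph{free} if its degree is zero. Set
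\[
\V_F(x)=\prod_{\{j,l\}\in F}\V(x_j,x_l)\prod_{j\text{ marked with colour }i}\V(u_i,x_j).
\]
Define $\zeta^N_F(x)$ in the same way, with $\zeta^N$ on the edges and $\zeta^N_i$ on the marks.
\end{definition}

Let $\F$ be the real Hilbert space of families $\psi=(\psi_F)$, with $\psi_F:I^{|F|}\to\g^{\otimes|F|}$, that are invariant under simultaneous relabelling of vertices, variables and tensor factors. Its norm is
\[
\|\psi\|^2=\sum_F\frac1{|F|!}\int\V_F(x)|\psi_F(x)|^2\dd x .
\]
We say that $\psi$ has size $n$ if it is supported on forests of size $n$. Let $\h\subset\F$ be the subspace supported on trees. Let $\F_b$ and $\h_b$ consist of the bounded families involving finitely many sizes.

A forest is an unordered collection of trees, so $\F$ is the symmetric Fock space over $\h$. The Wiener--It\^o isomorphism identifies $\F$ with $L^2(\mu)$, where $\mu$ is the law of a white noise $S$ on $\h$. An element $\psi\in\h$ becomes the Gaussian variable $S(\psi)$, and $\int\psi\,\dd\mu=\psi_\emptyset$ for $\psi\in\F$. The Wiener product formula \cite[Ch.~IV]{meyer} reads
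\begin{equation}\label{eq:prod}
(\psi\varphi)_F(x)=\sum_{F=F'\sqcup F''}\sum_G\frac1{|G|!}\int\V_G(y)\big\langle\psi_{F'\sqcup G}(x_{F'},y),\varphi_{F''\sqcup G}(x_{F''},y)\big\rangle_G\dd y .
\end{equation}
The first sum distributes the components of $F$, and $\langle\cdot,\cdot\rangle_G$ contracts the tensor factors of the forest $G$. In particular, $\F_b$ is an algebra.

Fix an orthonormal basis $(\psi_j)\subset\h_b$ of $\h$ whose elements have definite sizes. In the coordinates $S(\psi_j)$, the measure $\mu$ is the standard Gaussian measure on $\R^{\mathbb N}$. Let $\mathcal P\subset\F_b$ be the polynomials in these coordinates. They are dense in $L^p(\mu)$ for $p<\infty$. The Hermite polynomials form an orthogonal basis of $\F$, and each has a definite size.

\section{Interacting quantum particles at time $\sqrt N$}\label{sec:particles}

Each particle has Hilbert space $\mathbb C^d$, free Hamiltonian $\tilde H$ and measurement operator $L$. The total Hamiltonian is
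\begin{equation}\label{eq:H}
\mathbf H=\frac1{\sqrt N}\sum_{p<q}\xi^N_{pq}A_{pq}+\sum_q\tilde H_q .
\end{equation}
This is the model of \cite{source}, with coupling $1/N$, free Hamiltonian $N^{-1/2}\tilde H$ and measurement operator $N^{-1/4}L$, read at time $\sqrt N\,t$.

Throughout, $L$ is normal, and $A\ne0$ is Hermitian, symmetric under exchange, and has zero partial traces. Thus
\[
A=\sum_{a=1}^r\lambda_aB_a\otimes B_a ,
\]
with $B_a\in\g$ orthonormal and $\lambda_a\in\R\setminus\{0\}$. The mean field $A^\rho=\sum_a\lambda_a\tr(B_a\rho)B_a$ vanishes at $\rho=1/d$. Put
\[
\partial_aX=\iu\lambda_a[B_a,X],\qquad \mathcal D(\rho)=L\rho L^\dagger-\tfrac12\{L^\dagger L,\rho\},\qquad \LL X=\iu[\tilde H,X]+\mathcal D^*(X).
\]
The maps $\partial_a$ and $\LL$ preserve $\g$. The first is skew-symmetric with $\partial_aB_a=0$. The second satisfies $\langle X,\LL X\rangle=-\frac12\|[L,X]\|_2^2$.

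The theorems require \emph{one} of the following conditions.
\begin{itemize}
\item[(D)] \emph{Dephasing:} $A^X=0$ for every $X$ commuting with $L$.
\item[(R)] \emph{Regularity:} $I$ has a finite partition into intervals such that $\W$ is Lipschitz on each product of two of them.
\end{itemize}
Since $\g$ is finite-dimensional, (D) implies
\begin{equation}\label{eq:deph}
\sum_a\langle B_a,X\rangle^2\le-C\langle X,\LL X\rangle,\qquad X\in\g .
\end{equation}

Tag $k$ particles $p=(p_1,\dots,p_k)$, and call the others the bath. We read the records $Y=(Y^1,\dots,Y^k)$ of the tagged particles. Fix a Hermitian $\hat H$, bounded predictable functionals $\uc^i_t$ of $Y$, and a $k$-particle state $\rho$. We use the linear Belavkin equation under a reference probability $\mathbb Q$ \cite{bvj}:
\begin{equation}\label{eq:lin}
\dd\vartheta_t=-\iu\Big[\mathbf H+\sum_i\uc^i_t\hat H_{p_i},\vartheta_t\Big]\dd t+\sum_q\mathcal D_q(\vartheta_t)\dd t+\sum_i\mathcal M_{p_i}(\vartheta_{t-})\dd\tilde Y^i_t,\qquad\vartheta_0=\rho\otimes(1/d)^{\otimes(N-k)} .
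\end{equation}

\paragraph{Homodyne detection}
Under $\mathbb Q$ the $Y^i=\tilde Y^i$ are independent Wiener processes, and $\mathcal M(\vartheta)=\sqrt\eta(L\vartheta+\vartheta L^\dagger)$ with $\eta\in[0,1]$.

\paragraph{Photon counting}
Under $\mathbb Q$ the $Y^i$ are independent Poisson processes of rate one, $\tilde Y^i_t=Y^i_t-t$, and $\mathcal M(\vartheta)=L\vartheta L^\dagger-\vartheta$.

Let $\omega^{N,p}_t$ be the partial trace of $\vartheta_t$ over the bath. Then $\tr\omega^{N,p}_t$ is the density of the physical law of the records, and $\omega^{N,p}_t/\tr\omega^{N,p}_t$ is the conditional state. We use the norm
\[
\|\omega\|_T=\sup_{t\le T}\E_{\mathbb Q}\|\omega_t\|_{\tr}.
\]
Convergence in this norm gives convergence of the records in total variation, and of the conditional states in mean trace distance.

The propagator $\Lambda$ of an equation of type \eqref{eq:lin} is completely positive and preserves the trace in conditional mean. It therefore does not increase $\E_{\mathbb Q}\|\cdot\|_{\tr}$. This follows from the singular value decomposition and the bound $\|\Lambda(xy^\dagger)\|_{\tr}\le\frac12\tr\Lambda(xx^\dagger+yy^\dagger)$.

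\section{Stochastic graphon model}\label{sec:main}

\subsection{The limit system}

A superscript $(j)$ refers to the tensor factor of vertex $j$, and $j(l)$ is the neighbour of a leaf $l$. On $\F_b$ define
\begin{align*}
(\G_0\psi)_F&=\sum_j\LL^{(j)}\psi_F,\\
(\G_\V\psi)_F&=\sum_{l\text{ leaf}}\sum_a\partial_a^{(j(l))}\psi_{F-l}\otimes B_a^{(l)},\\
(\G_\W\psi)_F&=\sum_{l\text{ free}}\sum_{j\ne l}\sum_a\W(x_j,x_l)\,\partial_a^{(j)}\psi_{F-l}\otimes B_a^{(l)} .
\end{align*}
Set $\G_+=\G_\V+\G_\W$ and $\G=\G_0+\G_+-\G_+^*$. Write $F+j$ for $F$ with a new leaf attached to $j$, and $F+\circ$ for $F$ with a new free vertex. For $|F|=n$,
\begin{equation}\label{eq:adj}
-(\G_+^*\varphi)_F(x)=\sum_{j,a}\partial_a^{(j)}\int\big\langle B_a,\V(x_j,y)\varphi_{F+j}(x,y)+\W(x_j,y)\varphi_{F+\circ}(x,y)\big\rangle_{n+1}\dd y .
\end{equation}
Thus $\G$ preserves $\F_b$, $\G1=0$, and $\int\G\psi\,\dd\mu=0$.

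The operator $\G_0+\G_\V-\G_\V^*$ acts on one component at a time. It is therefore the second quantization $\dd\Gamma(\K)$ of its restriction $\K$ to trees. The form $Q(\psi,\varphi)=-\langle\K\psi,\varphi\rangle-\langle\psi,\K\varphi\rangle$ is nonnegative.

For bounded $f:I\to\R$, let $D_a(f)=\sum_jf(x_j)\partial_a^{(j)}$ act on $\h_b$. Let $e_a(f)\in\h_b$ equal $f(x_1)B_a$ on the unmarked one-vertex tree. Let $e^i_a$ equal $B_a$ on the one-vertex tree of colour $i$. Both vanish on all other trees. Take any expansion $\W(x,y)=\sum_mf_m(x)g_m(y)$ in $L^2(I^2)$ with each $f_m,g_m$ bounded. For $\alpha=(m,a)$, put $D_\alpha=D_a(f_m)$ and $e_\alpha=e_a(g_m)$.

The limit equation of the bath is
\begin{equation}\label{eq:spde}
\dd S_t(\psi)=\Big(S_t(\K\psi)+\sum_\alpha S_t(e_\alpha)S_t(D_\alpha\psi)\Big)\dd t+\dd M_t(\psi).
\end{equation}
A \emph{solution} is a continuous adapted process in $\R^{\mathbb N}$, with $\mathrm{Law}(S_t)\le C\mu$ for $t\le T$, that satisfies \eqref{eq:spde} for the basis vectors. The $M(\psi)$ are Brownian motions of the filtration with covariance $Q$. By Lemma~\ref{lem:gen} below, the drift is $(\G\psi)(S_t)$, whatever the expansion of $\W$. The same lemma extends the equation, by $L^2$ approximation, to all $\psi\in\h_b$, with continuous versions of $S_t(\psi)$.

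For the solution with $S_0\sim\mu$, define the common, private and total fields, with values in $\R^r$, by
\[
\Theta^a_t(v)=S_t\big(e_a(\W(v,\cdot))\big),\qquad Z^{i,a}_t=S_t(e^i_a),\qquad h^i_t=\Theta_t(u_i)+Z^i_t .
\]
We take $\Theta$ jointly measurable, and $S$ independent of $Y$ under the reference probability. Let $\vartheta^h$ solve \eqref{eq:lin} for the $k$ tagged particles alone, with $\mathbf H$ replaced by $\sum_i(\tilde H+\sum_a\lambda_ah^{i,a}_tB_a)_i$. The limit object is
\[
\omega^u_t=\omega^u_t(\W,\V)=\E[\vartheta^h_t\mid Y].
\]

Suppose that $\rho$ is a product and that each $\uc^i$ depends only on $Y^i$. Given the fields, the particles are then independent. With $H^i_t=\tilde H+\uc^i_t\hat H+\sum_a\lambda_ah^{i,a}_tB_a$, their normalized states satisfy the following equations.
\begin{itemize}
\item Homodyne detection, with innovation Wiener processes $\beta^i$:
\[
\dd\gamma^i_t=\big(-\iu[H^i_t,\gamma^i_t]+\mathcal D(\gamma^i_t)\big)\dd t+\sqrt\eta\big(L\gamma^i_t+\gamma^i_tL^\dagger-\tr((L+L^\dagger)\gamma^i_t)\gamma^i_t\big)\dd\beta^i_t .
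\]
\item Photon counting, written here for unitary $L$:
\[
\dd\gamma^i_t=-\iu[H^i_t,\gamma^i_t]\dd t+(L\gamma^i_{t-}L^\dagger-\gamma^i_{t-})\dd Y^i_t .
\]
\end{itemize}
The state given the records alone is the conditional mean of $\bigotimes_i\gamma^i_t$ under the physical law.

\begin{remark}
If $\V=0$, then $\h=L^2(I;\g)$ and $Z^i=0$. For $m=S/d$, equation \eqref{eq:spde} is the weak form of
\[
\dd m^v_t=-\iu\Big[\tilde H+\int\W(v,w)A^{m^w_t}\dd w,\,m^v_t\Big]\dd t+\mathcal D(m^v_t)\dd t+d^{-1}\dd M^v_t .
\]
This is the graphon Lindblad equation of \cite{source}, now with white noise initial data and forcing.
\end{remark}

Define a seminorm by
\[
\|\varphi\|_B^2=\sum_F\frac1{|F|!}\int\V_F\sum_{l,a}|\langle B_a,\varphi_F\rangle_l|^2\dd x .
\]
If $\varphi$ has size $n$, then $\|\varphi\|_B^2\le n\|\varphi\|^2$. Under (D), inequality \eqref{eq:deph} gives $\|\varphi\|_B^2\le-C\langle\varphi,\G_0\varphi\rangle$.

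\begin{lemma}\label{lem:gen}
(a) If $\psi$ has size $n$ and $\varphi$ has size $n+1$, then
\[
|\langle\varphi,\G_\V\psi\rangle|\le C\sqrt n\,\|\psi\|\|\varphi\|_B,\qquad|\langle\varphi,\G_\W\psi\rangle|\le Cn\|\psi\|\|\varphi\|_B .
\]
In particular, $\G$ is bounded on each size, and $\|\K\psi\|\le Cn\|\psi\|$ on trees of size at most $n$.

(b) For $\psi\in\h_b$ and $\Phi\in\mathcal P$, with $\nabla_j$ the derivative in the $j$th coordinate,
\[
\G\psi=S(\K\psi)+\sum_\alpha S(e_\alpha)S(D_\alpha\psi)\ \text{ in }L^2(\mu),\qquad
\G\Phi=\sum_j(\G\psi_j)\nabla_j\Phi+\frac12\sum_{j,l}Q(\psi_j,\psi_l)\nabla_j\nabla_l\Phi .
\]
\end{lemma}

\begin{proof}
(a) Pair \eqref{eq:adj} with $\psi$ and use Cauchy--Schwarz. By symmetry, $\|\varphi\|_B^2=\frac1{n!}\sum_{|F'|=n+1}\int\V_{F'}\sum_a|\langle B_a,\varphi_{F'}\rangle_{n+1}|^2$. The forests $F+j$ are distinct, so the sum over $j$ costs $\sqrt n$ in the first bound. It costs $n$ in the second.

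(b) In the Gaussian representation, $\dd\Gamma(\K)$ is the Ornstein--Uhlenbeck operator with drift $S(\K\psi)$ and covariance $Q$. Suppose next that $\W(x,y)=f(x)g(y)$; symmetry is not needed here. With $\mathsf a^\dagger,\mathsf a$ the creation and annihilation operators,
\[
\G_\W=\sum_a\mathsf a^\dagger(e_a(g))\,\dd\Gamma(D_a(f)).
\]
Now $D_a(f)$ is skew-symmetric and $D_a(f)e_a(g)=0$. Hence $\dd\Gamma(D_a(f))$ is a derivation that commutes with $\mathsf a(e_a(g))$, and
\[
\G_\W-\G_\W^*=\sum_aS(e_a(g))\,\dd\Gamma(D_a(f)).
\]
This proves both formulas for such $\W$. The general case follows because $(\G_\W-\G^*_\W)\psi$ is linear and continuous in $\W\in L^2(I^2)$ for each $\psi\in\F_b$.
\end{proof}

We turn to the main results.

\begin{theorem}[Existence and uniqueness]\label{thm:wp}
Assume (D) or (R). For every bounded probability density $\nu$, equation \eqref{eq:spde} has a solution with $S_0\sim\nu\mu$, unique in law. For $\nu=1$ it is a stationary Markov process. Its semigroup $P_t$ on $L^1(\mu)$ is generated by the closure of $(\G,\mathcal P)$. Under (R), two solutions with the same $S_0$ and $M$ coincide.
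\end{theorem}

\begin{proof}
\emph{Step 1: from densities to solutions.} Let $(\nu_t)_{t\le T}$ be uniformly bounded probability densities, continuous in $L^1(\mu)$, such that
\begin{equation}\label{eq:fp}
\frac{\dd}{\dd t}\langle\nu_t,\Phi\rangle=\langle\nu_t,\G\Phi\rangle,\qquad\Phi\in\mathcal P .
\end{equation}
We claim that some solution has $S_t\sim\nu_t\mu$.

Hermite expansion extends \eqref{eq:fp} to smooth compactly supported functions of the first $m$ coordinates. The laws of these coordinates thus solve a Fokker--Planck equation with constant diffusion matrix. Its drift $b^m_j$ is the conditional expectation of $\G\psi_j$ given these coordinates under $\nu_t\mu$. We use the superposition principle \cite[Thm.~2.5]{trevisan}: a narrowly continuous probability solution of a Fokker--Planck equation on $\R^m$, with coefficients integrable along the solution, is the flow of marginals of a solution of the corresponding martingale problem. Call that solution $S^m$, and its Brownian part $M^m$.

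For each $j$, the fourth moments of $b^m_j$ are uniformly bounded, so $(S^m,M^m)$ is tight coordinatewise. Any limit has the required marginals and Brownian part. If $b$ is a bounded continuous function of finitely many coordinates, then for large $m$
\[
\E|b^m_j(t,S^m_t)-b(S^m_t)|\le C\|\G\psi_j-b\|_{L^1(\mu)} .
\]
Letting $m\to\infty$ and then $b\to\G\psi_j$ identifies the drift. This proves the claim.

The choice $\nu_t=1$ gives a solution with all marginals equal to $\mu$. Weighting its law by $\nu(S_0)$ gives existence in general. It\^o's formula for $e^{-\lambda t}\Phi(S_t)$, conditioned on $S_0$, gives
\[
\|\Phi\|_1\le e^{-\lambda T}\|\Phi\|_1+\lambda^{-1}(1-e^{-\lambda T})\|(\lambda-\G)\Phi\|_1,\qquad\lambda>0 .
\]
So $(\G,\mathcal P)$ is dissipative in $L^1(\mu)$.

We next prove that $(1-\G)\mathcal P$ is dense in $L^1(\mu)$. Let $\varphi\in L^\infty(\mu)$ annihilate this space. By Lemma~\ref{lem:gen}(a),
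\begin{equation}\label{eq:ann}
\langle\varphi,(1-\G)\psi\rangle=0\quad\text{for every $\psi\in\F$ involving finitely many sizes.}
\end{equation}

\emph{Step 2: $\varphi=0$ under (D).} Let $\varphi_n$ be the part of $\varphi$ of size $n$. Let $\chi$ multiply size $n$ by $\chi_n=\min(1,(2-n/m)_+)$. Taking $\psi=\chi^2\varphi$ in \eqref{eq:ann}, we obtain, for some $c>0$,
\begin{align*}
\|\chi\varphi\|^2+c\|\chi\varphi\|_B^2&\le\sum_n(\chi_n^2-\chi_{n+1}^2)\langle\varphi_{n+1},\G_+\varphi_n\rangle\\
&\le C\sum_{n=m}^{2m-1}\Big(\frac{2\chi_{n+1}}m+\frac1{m^2}\Big)n\|\varphi_n\|\|\varphi_{n+1}\|_B\\
&\le C\Big(\sum_{n\ge m}\|\varphi_n\|^2\Big)^{1/2}\|\chi\varphi\|_B+Cm^{-1/2}\|\varphi\|^2 .
\end{align*}
Absorb $\|\chi\varphi\|_B$ into the left side and let $m\to\infty$. This gives $\varphi=0$.

\emph{Step 3: pathwise uniqueness under (R).} Let $(c_m)$ be the union of the orthonormal cosine bases of the intervals in (R), and let $n_m\ge0$ be the frequency of $c_m$. Take
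\[
f_m=\frac{c_m}{1+n_m},\qquad g_m(y)=(1+n_m)\int\W(x,y)c_m(x)\dd x .
\]
Then $\sup_x\sum_mf_m(x)^2<\infty$. Integration by parts and Bessel's inequality give $\sum_\alpha\|e_\alpha\|^2<\infty$.

Add an index $0$ with $D_0=\K$. Each $D_\alpha$ raises the size by at most one. For some constant $K$, we have $\sum_\alpha\|D_\alpha\psi\|^2\le K^2n^2\|\psi\|^2$ on sizes at most $n$. For such $\psi$,
\begin{equation}\label{eq:words}
\sum_{\alpha_1,\dots,\alpha_j}\|D_{\alpha_j}\cdots D_{\alpha_1}\psi\|^2\le\big(K^j2^{n+j}j!\big)^2\|\psi\|^2 .
\end{equation}

Let $S,S'$ be solutions on one probability space with the same $(S_0,M)$. No common filtration is needed. Put $\Delta=S-S'$, $\theta_\alpha=S(e_\alpha)$ and $\delta_\alpha=\Delta(e_\alpha)$, with $\theta_0=1$ and $\delta_0=0$. Write $|\theta|$ and $|\delta|$ for their $\ell^2$ norms. The noise cancels in the difference:
\begin{equation}\label{eq:diff}
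\Delta_t(\psi)=\int_0^t\sum_\alpha\big(\theta_\alpha(s)\Delta_s(D_\alpha\psi)+\delta_\alpha(s)S'_s(D_\alpha\psi)\big)\dd s .
\end{equation}
We work pathwise, with $\psi$ in a countable set that contains the basis and the $e_\alpha$ and is stable under the $D_\alpha$. Define
\[
\Upsilon_\psi(s)^2=\sum_{j\ge1}\frac1{((4K)^jj!)^2}\sum_{\alpha_1,\dots,\alpha_j}\big(S_s(D_{\alpha_j}\cdots D_{\alpha_1}\psi)^2+S'_s(D_{\alpha_j}\cdots D_{\alpha_1}\psi)^2\big).
\]
By \eqref{eq:words} and the bound on the marginals, $\E\Upsilon_\psi(s)^2\le C4^n\|\psi\|^2$. Hence $|\theta|$, $|\delta|$, each $\Upsilon_\psi$, and $\Upsilon=(\sum_{\alpha\ne0}\Upsilon_{e_\alpha}^2)^{1/2}$ belong almost surely to $L^2(0,T)$.

Suppose that $\Delta_{t_0}=0$ on the countable set and that $4K\int_{t_0}^t|\theta|\le\frac12$. Starting at $t_0$, substitute \eqref{eq:diff} repeatedly into its first term. By Cauchy--Schwarz in the indices, the $j$th term containing $\delta$ is at most
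\[
(4K)^jj!\,\frac{(\int_{t_0}^t|\theta|)^{j-1}}{(j-1)!}\int_{t_0}^t|\delta|\Upsilon_\psi\le4Kj2^{1-j}\int_{t_0}^t|\delta|\Upsilon_\psi .
\]
The remainder after $j$ steps is at most $8Kj2^{1-j}\int_{t_0}^t|\theta|\Upsilon_\psi$, which tends to zero. Therefore
\[
|\Delta_t(\psi)|\le16K\int_{t_0}^t|\delta|\Upsilon_\psi,\qquad\text{and so}\qquad|\delta(t)|\le16K\int_{t_0}^t|\delta|\Upsilon .
\]
Gr\"onwall's lemma gives $\delta=0$, and then $\Delta=0$, on this interval. Finitely many such intervals cover $[0,T]$, so $S=S'$.

Two solutions with the same initial law have the same law of $(S_0,M)$. They can be coupled over this pair, so uniqueness in law follows.

\emph{Step 4: $\varphi=0$ under (R).} By \eqref{eq:ann}, $\varphi$ has mean zero, and for small $\epsilon>0$ the densities $\nu_t=1+\epsilon e^t\varphi$ satisfy \eqref{eq:fp}. Step~1 gives a solution with these marginals. By Step~3, its law is that of the solution $S$ with marginals $\mu$, weighted by $\nu_0(S_0)$. Hence
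\[
e^T\|\varphi\|^2=\E[\varphi(S_0)\varphi(S_T)]\le\|\varphi\|^2,
\]
and $\varphi=0$.

\emph{Step 5: conclusion.} In both cases, the Lumer--Phillips theorem shows that the closure of $(\G,\mathcal P)$ generates a contraction semigroup $P_t$ on $L^1(\mu)$. For any solution, the bound on the marginals extends the martingale property of $\Phi(S_t)-\int_0^t\G\Phi(S_s)\dd s$ to the domain of the closure. It follows that $s\mapsto P_{t-s}\Phi(S_s)$ is a martingale. This proves the Markov property and uniqueness in law. By Jensen's inequality, $P_t$ contracts every $L^p(\mu)$.
\end{proof}

\subsection{Convergence of the particle system}

Assume \eqref{eq:cut}, and let the tagged vertices be typical with labels $u$. The Heisenberg generator of the isolated bath is
\[
\LL_N=\sum_q\LL_q+\frac{\iu}{\sqrt N}\sum_{q<q'}\xi^N_{qq'}[A_{qq'},\cdot\,].
\]
Since $L$ is normal, $P^N_t=e^{t\LL_N}$ is unital, completely positive and trace preserving. It contracts every norm $\|\cdot\|_p$.

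A bath operator has a unique expansion
\[
X=\sum_n\frac{N^{-n/2}}{n!}\sum_{q_1,\dots,q_n\text{ distinct}}X_n(q)_{q_1\dots q_n},
\]
with symmetric coefficients in the complexification of $\g^{\otimes n}$. We view $X_n$ as a step function on $I^n$. It is set to zero on \emph{degenerate} cells, where an index is repeated or tagged. These cells have total measure $O(1/N)$.

For $\psi\in\F_b$, write $X^N\lto\psi$ if the coefficients $X^N_n$ are uniformly bounded, vanish for $n$ above a fixed bound, and satisfy
\[
\Big\|X^N_n-\sum_{|F|=n}\zeta^N_F\psi_F\Big\|_{L^2(I^n)}\to0\quad\text{for all }n .
\]
Every $\psi\in\F_b$ has such a sequence: replace each factor in the sum by its cell average.

\begin{lemma}\label{lem:alg}
Let $X^N\lto\psi$ and $\hat X^N\lto\varphi$. Then:
\begin{itemize}
\item[(a)] $X^N\hat X^N\lto\psi\varphi$;
\item[(b)] $\LL_NX^N\lto\G\psi$;
\item[(c)] $\tau(X^N)\to\int\psi\,\dd\mu$, $\ \|X^N\|_p\to\|\psi\|_p$ for even $p$, and $\limsup\|X^N\|_1\le\|\psi\|_1$.
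\end{itemize}
\end{lemma}

\begin{proof}
(a) At a site shared by the two factors, split the matrix product into its trace and its traceless part. The sum over a traced site, with its factor $N^{-1}$, is an integral. Each traceless part costs a factor $N^{-1/2}$. Off the degenerate cells we therefore have, uniformly,
\[
(X^N\hat X^N)_n(x)=\sum_{[n]=J\sqcup J'}\sum_m\frac1{m!}\int_{I^m}\big\langle X^N_{|J|+m}(x_J,y),\hat X^N_{|J'|+m}(x_{J'},y)\big\rangle_y\dd y+O(N^{-1/2}),
\]
where the contraction is bilinear. Substitute the forest expansions; this gives an error tending to zero in $L^2$. For each pair of forests, take out the factors $\zeta$ that involve no $y$, and apply Lemma~\ref{lem:count}.

A term survives only if every edge and every coloured mark touching $y$ occurs in both forests. An edge between $y$ and $x$ cannot do so, because $J$ and $J'$ are disjoint. Hence the vertices of $y$ form a common union $G$ of components, with limiting weight $\V_G$. The result is \eqref{eq:prod}.

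(b) For $X,X'\in\g$ we have
\[
\iu[A,X\otimes1]=\sum_a\partial_aX\otimes B_a,\qquad(\mathrm{id}\otimes\tau)\big(\iu[A,X\otimes X']\big)=\sum_a\langle B_a,X'\rangle\partial_aX .
\]
The component of $\iu[A,X\otimes X']$ in $\g\otimes\g$ contributes $O(N^{-1/2})$. So, off the degenerate cells,
\begin{align*}
(\LL_NX^N)_n(x)={}&\sum_j\LL^{(j)}X^N_n(x)+\sum_{j\ne l}\sum_a\xi^N(x_j,x_l)\,\partial^{(j)}_aX^N_{n-1}(x_{[n]\setminus l})\otimes B^{(l)}_a\\
&+\sum_{j,a}\partial^{(j)}_a\int\xi^N(x_j,y)\langle B_a,X^N_{n+1}(x,y)\rangle_{n+1}\dd y+O(N^{-1/2}).
\end{align*}
Write $\xi^N=\W+\zeta^N$. In the second term, $\W$ adds a free vertex and $\zeta^N$ adds a leaf. This gives $\G_+$. In the third term apply Lemma~\ref{lem:count}. The part with $\W$ survives only if $y$ is free. The part with $\zeta^N$ survives only if $y$ is a leaf attached to $j$, and then has weight $\V(x_j,y)$. This gives \eqref{eq:adj}.

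(c) The first claim is the case $n=0$ of the definition. The second follows from (a), since $(X^N)^\dagger\lto\psi$. For the third, take $X_1^N\lto\Phi_1$ and $X_2^N\lto\Phi_2$ with $\Phi_1,\Phi_2\in\mathcal P$. Comparing $X^N$ with the product of these two operators gives
\[
\limsup\|X^N\|_1\le\|\Phi_1\|_2\|\Phi_2\|_2+\|\psi-\Phi_1\Phi_2\|_2 .
\]
Let $\Phi_1\to|\psi|^{1/2}$ and $\Phi_2\to\operatorname{sign}(\psi)|\psi|^{1/2}$ in $L^4(\mu)$.
\end{proof}

\begin{lemma}\label{lem:corr}
Assume (D) or (R). Let $0\le t_1\le\dots\le t_n\le T$ and $X^{N,l}\lto\varphi^l$. Let $\mathbf X_l$ be either left or right multiplication by $X^{N,l}$. Then
\[
c_N:=\tau\big(\mathbf X_1P^N_{t_2-t_1}\mathbf X_2\cdots P^N_{t_n-t_{n-1}}\mathbf X_n1\big)\to\E\prod_l\varphi^l(S_{t_l}),
\]
where $S$ is the stationary solution. Moreover, $|c_N|\le\prod_l\|X^{N,l}\|_{p_l}$ whenever $\sum_l1/p_l=1$.
\end{lemma}

\begin{proof}
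The bound follows from H\"older's inequality and contractivity.

For $f\in L^1(\mu)$, write $X^N\Rightarrow f$ if, for every $\epsilon>0$, some $\hat X^N\lto\varphi$ satisfies $\|f-\varphi\|_1\le\epsilon$ and $\limsup\|X^N-\hat X^N\|_1\le\epsilon$. By Lemma~\ref{lem:alg}(c), we then have $\tau(X^N)\to\int f\dd\mu$ and
\begin{equation}\label{eq:close}
\limsup\|X^N-\hat X^N\|_1\le\|f-\varphi\|_1\qquad\text{whenever }\hat X^N\lto\varphi .
\end{equation}
It suffices to show that $\Rightarrow$ is preserved by the two operations in $c_N$. All sequences that occur are bounded in every $\|\cdot\|_p$, $p<\infty$, and their limits lie in every such $L^p(\mu)$.

\emph{Multiplication.} Let $X^N\Rightarrow f$, and take $\hat X^N\lto\varphi$ with $\varphi$ close to $f$ in $L^4$. By \eqref{eq:close} and $\|\cdot\|_2\le\|\cdot\|_1^{1/3}\|\cdot\|_4^{2/3}$, the quantity $\limsup\|X^N-\hat X^N\|_2$ is small. Lemma~\ref{lem:alg}(a) and Cauchy--Schwarz give $\mathbf X_lX^N\Rightarrow\varphi^lf$, for either side of multiplication.

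\emph{Evolution.} We show that $P^N_tX^N\Rightarrow P_tf$ by the Trotter--Kato argument. By contractivity we may assume $X^N\lto f\in\F_b$. Then $f$ is in the domain of the generator, so $s\mapsto P_sf$ is $C^1$ in $L^1(\mu)$ and continuous in the graph norm. By Theorem~\ref{thm:wp}, $\mathcal P$ is a core. Approximating on a fine time grid, we find a continuous piecewise affine curve $\Phi_s\in\mathcal P$ with
\[
\|\Phi_s-P_sf\|_1\le\epsilon,\qquad\|\dot\Phi_s-\G\Phi_s\|_1\le\epsilon .
\]
Lift its vertices and interpolate, to obtain $\hat X^N(s)\lto\Phi_s$. Duhamel's formula and Lemma~\ref{lem:alg} give
\[
\limsup\|P^N_t\hat X^N(0)-\hat X^N(t)\|_1\le\limsup\int_0^t\Big\|\Big(\frac{\dd}{\dd s}-\LL_N\Big)\hat X^N(s)\Big\|_1\dd s\le\epsilon t .
\]
Since $\epsilon$ is arbitrary, the claim follows.
\end{proof}

\begin{theorem}[Convergence]\label{thm:conv}
Assume (D) or (R), and let $\xi^N$ converge to $(\W,\V)$. For either type of detection, if $p$ is typical with labels $u$, then
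\[
\|\omega^{N,p}-\omega^u\|_T\to0 .
\]
For $p(u)=(\lceil Nu_i\rceil)_i$, omitting tuples with a repeated vertex,
\begin{equation}\label{eq:avg}
\int_{I^k}\|\omega^{N,p(u)}-\omega^u\|_T\,\dd u\to0 .
\end{equation}
In particular, this holds with $\V=\W(1-\W)$ for every sequence of simple graphs converging to $\W$ in cut norm.
\end{theorem}

\begin{proof}
By Duhamel's formula, deleting the interactions between tagged particles changes $\omega^{N,p}$ by $O(N^{-1/2})$. Particle $p_i$ interacts with the bath through $\sum_a\lambda_aB_{a,p_i}\mathbf h^{i,a}$, where
\[
\mathbf h^{i,a}=\frac1{\sqrt N}\sum_{q\in\text{bath}}\xi^N_{p_iq}B_{a,q}\ \lto\ e_a(\W(u_i,\cdot))+e^i_a .
\]
Under $\tau$, this is a sum of independent, centred, commuting variables bounded by $CN^{-1/2}$. Hence $\|\mathbf h^{i,a}\|_n\le C\sqrt n$.

Let $\Lambda_{t,s}$ be the random propagator of the uncoupled tagged particles, including feedback. Expand \eqref{eq:lin} in the coupling and trace out the bath:
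\begin{equation}\label{eq:dyson}
\omega^{N,p}_t=\sum_{n\ge0}\ \sum_{(i_l,a_l,\pm)_{l\le n}}\ \int_{0<t_1<\dots<t_n<t}c_N\,\Lambda_{t,t_n}\mathcal B_n\Lambda_{t_n,t_{n-1}}\cdots\mathcal B_1\Lambda_{t_1,0}\,\rho\ \dd t_1\cdots\dd t_n+O(N^{-1/2}).
\end{equation}
Here $\mathcal B_l$ is $\mp\iu\lambda_{a_l}$ times left or right multiplication by $B_{a_l}$ on particle $i_l$. The scalar $c_N$ is a correlation of the $\mathbf h^{i_l,a_l}$, as in Lemma~\ref{lem:corr}.

Each string of propagators has mean trace norm at most $C^n$, and $|c_N|\le(C\sqrt n)^n$. The series is thus dominated by $\sum_n(CT\sqrt n)^n/n!<\infty$. By Lemma~\ref{lem:corr}, $c_N\to\E\prod_lh^{i_l,a_l}_{t_l}$, whatever the signs. With these coefficients, \eqref{eq:dyson} is the average over $h$ of the Dyson series of $\vartheta^h_t$. Dominated convergence proves the first claim, uniformly in $t\le T$. Remark~\ref{rem:typ} and bounded convergence give \eqref{eq:avg}.
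\end{proof}

\subsection{Conditional propagation of chaos}

The private fields can be described without trees. For $h\in L^1([0,T];\R^r)$, let $U_{t,s}[h]$ be the propagator of $\dot m=\LL^*m-\sum_ah^a\partial_am$. It is a contraction on $\g$. Put
\[
R^{ab}_{t,s}[h]=R^{ba}_{s,t}[h]=\langle B_a,U_{t,s}[h]B_b\rangle,\qquad t\ge s .
\]
This is a continuous covariance function bounded by one. Indeed, it is the covariance of $(\langle B_a,m_t\rangle)_a$ when $m_0$ is standard Gaussian and the equation is forced by white noise of covariance $-\LL-\LL^*$.

For $\theta\in L^2(I\times[0,T];\R^r)$, consider the equation
\begin{equation}\label{eq:sc}
\Cv_{t,s}(w)=\int_I\V(w,v)\,\E_{z\sim\mathcal N(0,\Cv(v))}R_{t,s}[\theta(v)+z]\,\dd v,\qquad w\in I .
\end{equation}
Let $S^0$ be the restriction of $S$ to unmarked trees. It solves \eqref{eq:spde} with $k=0$, and it determines $\Theta$.

\begin{theorem}[Conditional independence]\label{thm:cond}
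Equation \eqref{eq:sc} has a unique solution $\Cv^\theta$ among bounded measurable families of continuous covariance functions. Assume (D) or (R). Given $S^0$, the fields $Z^1,\dots,Z^k$ are independent centred Gaussian processes with covariances $\Cv^\Theta(u_1),\dots,\Cv^\Theta(u_k)$.
\end{theorem}

\begin{proof}
\emph{Step 1: the fixed point.} Let $\Psi_\theta\Cv$ be the right side of \eqref{eq:sc}. Its entries are bounded by $\|\V\|_\infty$. Expand $U[\theta+z]$ in powers of $z$ and use Wick's formula. Since $U[\theta]$ is a contraction, two families with a common bound satisfy
\[
|\Psi_\theta\Cv-\Psi_\theta\Cv'|_{t,s}(w)\le C\sup_v\int_{[0,t\vee s]^2}|\Cv-\Cv'|_{t',s'}(v)\,\dd t'\dd s' .
\]
Iteration gives $\sup|\Psi^n_\theta\Cv-\Psi^n_\theta\Cv'|\le C^n/n!$. So the iterates converge uniformly, from every starting point, to a unique fixed point.

\emph{Step 2: a Wick identity.} Write $\E_u$ for the law of $(S^0,Z^1,\dots,Z^k)$ with labels $u$. By Lemma~\ref{lem:corr}, its moments may be computed along any convenient sequence of graphs. Fix one converging to $(\W,\V)$. Redraw the rows of $k$ tagged vertices as in \eqref{eq:signs}, using the cell averages of $\W(u_i,\cdot)$ and $\V(u_i,\cdot)$ and new signs. By Hoeffding's inequality these vertices are almost surely typical, and
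\[
\mathbf z^{i,a}=N^{-1/2}\sum_q\varepsilon_{iq}\overline\V_{iq}^{\,1/2}B_{a,q}\ \lto\ e^i_a .
\]

Let $\Xi$ be a monomial in $S^0$ at finitely many times. Consider the bath correlation that converges to $\E_u[\Xi\prod_lZ^{i_l,a_l}_{t_l}]$, and average it over the new signs. The bath dynamics and the operators representing $\Xi$ do not depend on these signs. Each pair $(i,q)$ must therefore occur an even number of times. Terms in which some $q$ occurs more than twice contribute $O(1/N)$.

We are left with pairings of equal colours. A pairing with $m$ pairs gives an average over distinct $q_1,\dots,q_m$. Its $j$th pair has a colour $i(j)$, carries the weight $\overline\V_{i(j)q_j}$, and inserts two operators $B$ on particle $q_j$.

Now regard the $q_j=\lceil Nv_j\rceil$ as tagged particles, initially maximally mixed and with unread records. By Remark~\ref{rem:typ}, they are typical for almost every $v$ along a subsequence. The absence of the original $k$ vertices affects none of the limits. Deleting the $q_j$ from the operators representing $\Xi$ causes an error tending to zero in every $\|\cdot\|_p$, $p<\infty$, by Lemma~\ref{lem:alg}(c).

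Expansion \eqref{eq:dyson} applies with the additional insertions. H\"older's inequality gives the same domination, and Lemma~\ref{lem:corr} gives the limits of its coefficients. In the limit, particle $q_j$ evolves by the unital, trace preserving maps $U[h^j]$. Its two insertions therefore yield $R_{(j)}[h^j]$, the entry of $R[h^j]$ with the times and indices of the $j$th pair. Thus
\begin{equation}\label{eq:wick}
\E_u\Big[\Xi\prod_lZ^{i_l,a_l}_{t_l}\Big]=\sum_{\text{pairings}}\int_{I^m}\E_v\Big[\Xi\prod_{j=1}^m\V(u_{i(j)},v_j)R_{(j)}[h^j]\Big]\dd v .
\end{equation}

\emph{Step 3: identification.} The laws $\E_u$ have Gaussian one-dimensional marginals, so their characteristic functions are given by convergent moment series. By \eqref{eq:wick} they are measurable in $u$. By uniqueness in Theorem~\ref{thm:wp}, they are consistent under deletion and permutation of colours.

Draw independent uniform labels $v_1,v_2,\dots$, and then draw $(S^0,Z^1,Z^2,\dots)$ from these laws. By de Finetti's theorem, there is a random probability $\pi$ such that, given $(S^0,\pi)$, the pairs $(v_j,Z^j)$ are independent with law $\pi$. Set
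\[
\Cv_{t,s}(w)=\int\V(w,v)R_{t,s}[\Theta(v)+z]\,\pi(\dd v,\dd z).
\]
The right side of \eqref{eq:wick} is the expectation of $\Xi$ times the Wick sum for the covariances $\Cv(u_i)$. Hence the law $\E_u$ is obtained by drawing $(S^0,\Cv)$, and then independent fields with laws $\mathcal N(0,\Cv(u_i))$.

Apply this description to the random labels $v_j$. By the law of large numbers, $(S^0,\pi)$ has the same law as $(S^0,\dd v\,\mathcal N(0,\Cv(v))(\dd z))$. Consequently $(S^0,\Cv)$ has the same law as $(S^0,\Psi_\Theta\Cv)$, and so as $(S^0,\Psi^n_\Theta\Cv)$ for every $n$. By Step~1, it has the law of $(S^0,\Cv^\Theta)$.
\end{proof}

\begin{corollary}\label{cor}
Assume (D) or (R). Take no feedback and $\rho=\rho_0^{\otimes k}$, where $\rho_0$ fails to commute with some $B_a$.
\begin{itemize}
\item[(a)] We have $\omega^{(u_1,u_2)}=\omega^{u_1}\otimes\omega^{u_2}$ for almost every $(u_1,u_2)$ if and only if $\W=0$ a.e.
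\item[(b)] For a graphon $\W$, we have $\omega^{u_1}(\W,\W(1-\W))=\omega^{u_1}(\W,0)$ for almost every $u_1$ if and only if $\W\in\{0,1\}$ a.e.
\end{itemize}
\end{corollary}

\begin{proof}
If $\W=0$, then $\Theta=0$, and Theorem~\ref{thm:cond} gives independence. The ``if'' part of (b) is immediate.

For the converses, put $\hat\omega_t=\E_{\mathbb Q}\omega_t$. The fields are centred and continuous in $L^2$, with
\[
\E\,h^{i,a}_0h^{j,b}_0=\delta_{ab}\int\big(\W(u_i,v)\W(u_j,v)+\delta_{ij}\V(u_i,v)\big)\dd v .
\]
The Dyson series to second order gives, as $t\to0$,
\begin{align*}
\hat\omega_t^{(u_1,u_2)}-\hat\omega_t^{u_1}\otimes\hat\omega_t^{u_2}&=t^2\int\W(u_1,v)\W(u_2,v)\dd v\,\sum_a\partial_a\rho_0\otimes\partial_a\rho_0+o(t^2),\\
\hat\omega^{u_1}_t(\W,\V)-\hat\omega^{u_1}_t(\W,0)&=\frac{t^2}2\int\V(u_1,v)\dd v\,\sum_a\partial_a^2\rho_0+o(t^2).
\end{align*}
Both sums over $a$ are nonzero, because $\sum_a\|\partial_a\rho_0\|_2^2=-\langle\rho_0,\sum_a\partial_a^2\rho_0\rangle>0$. The first integral is the kernel of the square of the self-adjoint operator with kernel $\W$. It vanishes a.e.\ only if $\W$ does. The second vanishes a.e.\ only if $\V$ does.
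\end{proof}

\subsection{Stability}

\begin{theorem}[Stability]\label{thm:stab}
Let $(\W_m,\V_m)$ and $(\W,\V)$ be uniformly bounded pairs, each satisfying (D) or (R). If $\W_m\to\W$ and $\W_m^2+\V_m\to\W^2+\V$ in cut norm, then
\[
\int_{I^k}\|\omega^u(\W_m,\V_m)-\omega^u(\W,\V)\|_T\,\dd u\to0 .
\]
In particular, under (D) the limit for simple graphs, $\W\mapsto\omega(\W,\W(1-\W))$, is continuous in cut norm on the set of all graphons.
\end{theorem}

\begin{proof}
By \eqref{eq:signs} and Theorem~\ref{thm:conv}, we can choose graphs of increasing sizes $N_m$ for which the quantities in \eqref{eq:cut} and \eqref{eq:avg}, relative to $(\W_m,\V_m)$, are at most $1/m$. Their weights are uniformly bounded, and they converge to $(\W,\V)$. Apply Theorem~\ref{thm:conv} to this sequence and use the triangle inequality.
\end{proof}

\begin{remark}
Theorem~\ref{thm:stab} and Corollary~\ref{cor}(b) show that $\W\mapsto\omega(\W,0)$ is in general not continuous in cut norm: let $\{0,1\}$-valued step graphons converge to $1/2$. The private field is the correction that restores, at time $\sqrt N$, the continuity found in \cite{source} at times of order one.
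\end{remark}

\section{Two examples}\label{sec:ex}

\paragraph{Exchange between two classes of qubits}
Take the interaction and graphon of the example in \cite{source}. Thus $\tilde H=L=\sigma_z$, $A=\frac12(\sigma_x\otimes\sigma_x+\sigma_y\otimes\sigma_y)$, and $\W$ is the complete bipartite graphon between two halves $I_0,I_1$ of $I$. Condition (D) holds, so for this interaction our results apply to every graphon. For the bipartite one, $\V=\W(1-\W)=0$.

Let $x^j,y^j,z^j$ be the values of $S$ on $\sqrt2\,1_{I_j}\sigma_x$, $\sqrt2\,1_{I_j}\sigma_y$ and $\sqrt2\,1_{I_j}\sigma_z$. Equation \eqref{eq:spde} closes on these six variables:
\begin{align*}
\dd x^j&=\big(-2x^j-2y^j+\tfrac1{\sqrt2}y^{1-j}z^j\big)\dd t+2\,\dd w^j,\\
\dd y^j&=\big(2x^j-2y^j-\tfrac1{\sqrt2}x^{1-j}z^j\big)\dd t+2\,\dd\tilde w^j,\\
\dd z^j&=\tfrac1{\sqrt2}\big(x^{1-j}y^j-y^{1-j}x^j\big)\dd t .
\end{align*}
The initial values are independent standard Gaussians, and $w^j,\tilde w^j$ are independent Wiener processes. A typical qubit of class $j$ feels the random Hamiltonian $(x^{1-j}_t\sigma_x+y^{1-j}_t\sigma_y)/(2\sqrt2)$. Each $S_t$ is Gaussian, but the process is not, since $\E[x^0_ty^1_0z^0_0]=t/\sqrt2+o(t)$.

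\paragraph{Heisenberg qubits on quasirandom graphs}
Take $\tilde H=L=0$, no feedback, and $A=\sum_{a\in\{x,y,z\}}\sigma_a\otimes\sigma_a$. Consider any simple graphs converging to a constant $\varrho$, such as Erd\H os--R\'enyi graphs or, for $\varrho=1/2$, Paley graphs. Condition (R) holds. The total spin of the bath is conserved. By Lemma~\ref{lem:alg}(b), $\Theta$ is therefore a constant Gaussian vector with covariance $\varrho^2\,\mathrm{Id}$.

By uniqueness and rotation invariance, the mean propagator in \eqref{eq:sc} for $\theta=0$ is a scalar $\kappa(t,s)$. It is the autocorrelation function of spin dynamic mean-field theory \cite{dmft} with coupling variance $\varrho(1-\varrho)$. Let $O_t$ be the rotation about $\Theta$ by the angle $2|\Theta|t$. Since $U_{t,s}[\Theta+Oz]=O_tU_{t,s}[z]O_s^{-1}$, the solution of \eqref{eq:sc} is
\[
\Cv^\Theta_{t,s}=\varrho(1-\varrho)\,\kappa(t,s)\,O_{t-s}.
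\]
Averaging over $\Theta$, we find that the Bloch vector of a typical tagged qubit is multiplied in the limit by
\[
\kappa(t,0)\Big(\frac13+\frac23(1-4\varrho^2t^2)e^{-2\varrho^2t^2}\Big).
\]
On the complete graph with weights $\varrho$, which has the same graphon, only the second factor (the Kubo--Toyabe function) is present.

\section{Conclusions}\label{sec:conc}

In a maximally mixed bath, with the assumptions of Section~\ref{sec:particles} and either (D) or (R), the graphon determines the dynamics of observed particles on simple dense graphs at time $\sqrt N$. The limit is stochastic, and the fields acting on different particles are independent given its common part. Three questions remain open. The first is whether the result holds for an arbitrary graphon without dephasing; conditions (D) and (R) enter only through Theorem~\ref{thm:wp}. The second is the rate of convergence. The third is the limit of the state conditioned on all $N$ records, since we condition only on a fixed number of them.

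\begin{thebibliography}{99}
\bibitem{lovasz} L.~Lov\'asz. \emph{Large Networks and Graph Limits}. American Mathematical Society, 2012.
\bibitem{bcw} E.~Bayraktar, S.~Chakraborty, and R.~Wu. Graphon mean field systems. \emph{Ann. Appl. Probab.}, 33, 2023.
\bibitem{kolo} V.~N. Kolokoltsov. The law of large numbers for quantum stochastic filtering and control of many-particle systems. \emph{Theoret. Math. Phys.}, 208, 2021.
\bibitem{source} S.~Chalal, N.~H. Amini, G.~Guo, and H.~Amini. Observed quantum particles system with graphon interaction. arXiv:2405.07389, 2024.
\bibitem{gqfs} H.~Amini, N.~H. Amini, S.~Chalal, and G.~Guo. Graphon quantum filtering systems. arXiv:2506.12249, 2025.
\bibitem{guo} G.~Guo. Propagation of chaos for Belavkin equations beyond pure states. arXiv:2606.29557, 2026.
\bibitem{kar} S.~Kar. A dynamic central limit theorem for mean-field quantum filtering. arXiv:2609.13346, 2026.
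\bibitem{liu} J.-M. Liu and G.~M\"uller. Infinite-temperature dynamics of the equivalent-neighbor XYZ model. \emph{Phys. Rev. A}, 42:5854, 1990.
\bibitem{dmft} T.~Gr\"a\ss er, P.~Bleicker, D.-B. Hering, M.~Yarmohammadi, and G.~S. Uhrig. Dynamic mean-field theory for dense spin systems at infinite temperature. \emph{Phys. Rev. Research}, 3:043168, 2021.
\bibitem{tindall} J.~Tindall, A.~Searle, A.~Alhajri, and D.~Jaksch. Quantum physics in connected worlds. \emph{Nat. Commun.}, 13, 2022.
\bibitem{flandoli} F.~Flandoli. Weak vorticity formulation of 2D Euler equations with white noise initial condition. \emph{Comm. Partial Differential Equations}, 43, 2018.
\bibitem{janson} S.~Janson and K.~Nowicki. The asymptotic distributions of generalized U-statistics with applications to random graphs. \emph{Probab. Theory Related Fields}, 90, 1991.
\bibitem{jones} C.~Jones and L.~Pesenti. Fourier analysis of iterative algorithms. arXiv:2404.07881, 2024.
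\bibitem{gvv} D.~Goderis, A.~Verbeure, and P.~Vets. Non-commutative central limits. \emph{Probab. Theory Related Fields}, 82, 1989.
\bibitem{yin} C.~Yin and A.~Lucas. Bound on quantum scrambling with all-to-all interactions. \emph{Phys. Rev. A}, 102:022402, 2020.
\bibitem{gp} M.~Gubinelli and N.~Perkowski. The infinitesimal generator of the stochastic Burgers equation. \emph{Probab. Theory Related Fields}, 178, 2020.
\bibitem{trevisan} D.~Trevisan. Well-posedness of multidimensional diffusion processes with weakly differentiable coefficients. \emph{Electron. J. Probab.}, 21, no.~22, 2016.
\bibitem{meyer} P.-A. Meyer. \emph{Quantum Probability for Probabilists}. Lecture Notes in Mathematics 1538. Springer, 1993.
\bibitem{bvj} L.~Bouten, R.~van Handel, and M.~R. James. An introduction to quantum filtering. \emph{SIAM J. Control Optim.}, 46, 2007.
\end{thebibliography}

\end{document}
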